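# How Many Random Bits Does It Take to Learn an Adversarial Markov Decision Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much randomness an agent needs in Adversarial Markov Decision Processes (AMDPs) with known transitions and an oblivious adversary. The Follow-the-Perturbed-Leader (FTPL) algorithms of Dai, Luo and Chen (2022) fix their leader's perturbation before the first episode, and we ask how small such an initial draw can be. With full information, $\log_2\log K\pm O(1)$ random bits are necessary and sufficient for $O(\sqrt K)$ regret over $K$ episodes with probability $0.9$. The algorithm is explicit and efficient, and uses exponentially fewer bits than generic derandomization. With bandit feedback, the same guarantee takes $\Theta(\log K)$ bits. For the expected positive part of the regret, we determine the trade-off with the number of seeds $N$ up to logarithmic factors: it is $\sqrt K+K/N$ with full information and $\sqrt K+K/\sqrt N$ with bandit feedback. The doubly logarithmic bound extends to deterministic infinite-horizon AMDPs. We also show that FTPL with a fixed perturbation has linear regret under bandit feedback.

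## 1 Introduction

An agent facing adversarial losses has to randomize, since the adversary can simulate a deterministic agent (Cover, 1965). Most AMDP algorithms therefore draw fresh random numbers in every episode. FTPL is an exception: with full information and an oblivious adversary, one perturbation can serve for the whole game (Kalai and Vempala, 2005). Dai, Luo and Chen (2022) carry this device over to AMDPs with bandit feedback. It suggests a question that, to our knowledge, has not been studied:

*If all of the agent's randomness is drawn before the first episode, how many bits does she need, and does bandit feedback change the answer?*

The argument of Newman (1991) reduces any algorithm to $O(\log K)$ bits under either kind of feedback. We know of no smaller bound in the literature. This order also looks optimal, because $N$ seeds can only produce action probabilities that are multiples of $1/N$, and the adversary can collect the rounding error in every episode. We show that with full information the agent can steer this error onto only $O(\log K)$ seeds, and that with bandit feedback she cannot.

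**Table 1:** Random bits needed for near-optimal regret. Logarithms are in base 2, and additive constants depending on the size of the MDP are omitted. The lower bounds hold in every deterministic episodic MDP with at least two actions. The last row uses the one-state MDP.

| Setting | Guarantee | Feedback | Necessary | Sufficient |
|---|---|---|---|---|
| Episodic | $\mathrm{Reg}=O(\sqrt K)$ w.p. $0.9$ | Full | $\log\log K$ | $\log\log K$ |
| | | Bandit | $\frac12\log K$ | $\log K+\log\log K$ |
| Episodic | $\mathbb E[\mathrm{Reg}^+]=O(\sqrt K)$ | Full | $\frac12\log K$ | $\frac12\log K+\log\log K$ |
| | | Bandit | $\log K$ | $\log K+\log\log K$ |
| Infinite-horizon, deterministic | $\mathrm{Reg}=O(\sqrt{T\log T})$ w.p. $0.9$ | Full | $\log\log T$ | $\log\log T$ |

Our contributions are as follows.

1. With full information, we construct any number of deterministic agents such that, on every loss sequence, all but $O(HSA\log(HSAK))$ of them have near-optimal regret (Theorem 3). The factor $\log K$ cannot be removed (Theorem 4). See Section 3.

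2. With bandit feedback, Algorithm 1 of Dai et al. (2022) has linear regret as printed (Proposition 5). Moreover, every agent needs $\Omega(\sqrt K)$ seeds for $O(\sqrt K)$ regret with probability $0.9$ (Theorem 6). For $\mathbb E[\mathrm{Reg}^+]$, our upper and lower bounds match up to logarithmic factors (Theorems 6 and 7). See Section 4.

3. A fixed perturbation also makes FTPL switch rarely, which matters when there are no resets. We obtain rare switching from $\log_2\log T+O(1)$ bits as well (Theorem 9). See Section 5.

### 1.1 Related Work

**Adversarial MDPs:** Zimin and Neu (2013) obtain near-optimal regret for known transitions by mirror descent, and Dai et al. (2022) analyze FTPL under bandit feedback. Recent work sharpens the rates for unknown transitions (Kulkarni et al., 2026; Li and Tsuchiya, 2026). Chandrasekaran and Tewari (2021) reduce communicating AMDPs to learning with few switches, a problem for which Altschuler and Talwar (2018) give high-probability bounds. None of these works restricts the agent's randomness.

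**Limited Randomness:** Against an opponent who sees past actions, the entropy needed in general grows linearly with time (Neyman and Okada, 2000). Against an oblivious one, Newman's argument applies, and Böckenhauer et al. (2011) use the same idea for online algorithms. The closest result in form is the $\log\log n$-bit threshold of Buchbinder et al. (2023) for beating deterministic online matching. It concerns a competitive ratio, whereas we need additive error $O(\sqrt K)$.

**Techniques:** Exponential potentials for online balancing go back to Spencer (1977), and capped exponential weights appear in Warmuth and Kuzmin (2008). Our new ingredient is a geometric sequence of caps that gives the *smallest* weights to the *worst* seeds. Section 5 borrows the dyadic rebuilding of Bentley and Saxe (1980). Theorem 6 adapts the covering argument used for samplers (Canetti et al., 1995).

## 2 Preliminaries

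**Episodic AMDPs:** There are $S$ states, $A\ge2$ actions, horizon $H$, a fixed initial state, and known transitions. Put $d=HSA$. A deterministic policy $\pi$ has an occupancy measure $\mu_\pi\in[0,1]^d$, whose entries sum to $H$. Let $\Omega$ be the convex hull of these measures. The adversary fixes $\ell_1,\dots,\ell_K\in[0,1]^d$ in advance, where $K\ge2$.

In episode $k$ the agent plays a deterministic policy $\pi_k$. She then sees all of $\ell_k$ (full information) or its entries along her trajectory (bandit feedback). Her regret is the random variable
$$\mathrm{Reg}=\sum_{k=1}^K\langle\mu_{\pi_k},\ell_k\rangle-\min_\pi\sum_{k=1}^K\langle\mu_\pi,\ell_k\rangle .$$
We write $\mathrm{Reg}^+=\max\{\mathrm{Reg},0\}$. The quantity studied by Dai et al. (2022) is $\mathbb E[\mathrm{Reg}]$.

**Seeds:** An *$N$-seed agent* draws a seed uniformly from $[N]=\{1,\dots,N\}$. Afterwards, her policies are deterministic functions of the seed and her observations. She thus uses $\log_2N$ random bits when $N$ is a power of two. The adversary knows the agent but not the seed.

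**Mirror Descent:** The O-REPS algorithm starts at the maximum-entropy point $x_1\in\Omega$ and sets $x_{k+1}=\arg\min_{x\in\Omega}\{\eta\langle x,g_k\rangle+\mathrm{KL}(x\|x_k)\}$. We use its standard guarantee. Squares and quotients of vectors are taken entrywise.

**Lemma 1** (Zimin and Neu, 2013). *For all nonnegative vectors $g_1,\dots,g_K$ and all $u\in\Omega$,*
$$\sum_k\langle x_k-u,g_k\rangle\le\frac{H\ln(SA)}\eta+\eta\sum_k\langle x_k,g_k^2\rangle .$$

## 3 Randomness for Episodic AMDPs with Full Information

### 3.1 Upper Bound

With full information, the agent can compute what she would have done under every seed. She runs O-REPS on the true losses, which needs no randomness, and rounds its iterate to one policy per seed.

> **Algorithm 1: Ladder Rounding**
>
> **Input:** the number of seeds $N$, the agent's own seed, and a scale $r\in[\sqrt K,K]$.
>
> Set $w_0=Nr/K$, caps $c_i=\frac{w_0}{d}\left(1+\frac1d\right)^{i-1}$ for $i\in[N]$, and scores $z_n=0$ for $n\in[N]$.
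>
> For $k=1,\dots,K$:
> 1. Get $x_k$ from O-REPS with $\eta=\sqrt{\ln(SA)/K}$. Write it as a convex combination $\sum_{j=1}^d\alpha_j\mu_{\sigma_j}$, where the $\sigma_j$ are deterministic policies.
> 2. Rank the seeds so that $z_{(1)}\ge\dots\ge z_{(N)}$. Set $w_i=\min\{c_i,e^{z_{(i)}}\}$ and $W=w_0+w_1+\dots+w_N$.
> 3. Give $\sigma_j$ the capacity $\alpha_jW$. For $i=N,\dots,1$, assign the seed of rank $i$ to the policy with the most unused capacity, where it occupies $w_i$. Let $\pi_k^n$ be the policy assigned to seed $n$.
> 4. Play the policy of the agent's own seed and observe $\ell_k$. For every $n$, add $\langle\mu_{\pi_k^n}-x_k,\ell_k\rangle/(Hr)$ to $z_n$.

Ties are broken by a fixed rule. For Step 1, repeatedly choose a policy whose occupancy measure is supported on the remaining flow, and subtract its largest feasible multiple. Each subtraction zeroes a coordinate, so $d$ policies suffice. Apart from the O-REPS update, an episode takes $\mathrm{poly}(N,d)$ operations.

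**Analysis Sketch:** We want the weighted average of the seeds' policies to equal $x_k$, so that no loss vector can raise their weighted score. Ordinary exponential weights fail here, because one bad seed soon outweighs all the others. We instead cap the worst seeds at tiny, geometrically increasing weights. Like the small weights of a balance, they let the greedy assignment match $x_k$ almost exactly. The same caps make their own regret cheap for our potential function.

**Lemma 2** (Ladder Property). *In every episode, $d\,w_i\le w_0+\dots+w_{i-1}$ for all $i\in[N]$. Consequently no capacity is exceeded, and the policies $\pi^{(i)}$ assigned to the ranks $i$ satisfy*
$$\sum_{i=1}^Nw_i\langle\mu_{\pi^{(i)}}-x_k,\ell\rangle\le Hw_0\qquad\text{for all }\ell\in[0,1]^d .$$

Since the caps grow geometrically, only logarithmically many of them can ever bind. This gives our main result, proved in Appendix A.

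**Theorem 3.** *Let $m=1+(d+1)\ln(2edK/r)$ and $R_0=2H\sqrt{K\ln(SA)}$. On every loss sequence, all but at most $m$ seeds of Algorithm 1 have regret at most $R_0+Hr\ln(2eN)$. Moreover, for every $\delta\in(0,1)$,*
$$\Pr\left\{\mathrm{Reg}>R_0+Hr\ln\frac{2e}\delta\right\}\le\delta+\frac mN,\qquad \mathbb E[\mathrm{Reg}^+]\le R_0+2eHr+\frac{mHK}N .$$

Taking $r=\sqrt K$ and $N\ge m/\delta$ gives regret $O(H\sqrt K\ln(SA/\delta))$ with probability $1-2\delta$. The number of random bits is
$$\log_2\ln(dK)+\log_2(d/\delta)+O(1).$$

**Remark.** The bound on the number of bits survives feedback delays of at most a known $\Delta\in[K]$. Hold each policy for a block of $\Delta$ episodes, and average the losses within a block. Run one copy of Algorithm 1 on the odd blocks and another on the even blocks, with the same seed. Each copy receives its feedback in time. The regret is therefore $O(H\sqrt{\Delta K}\ln(SA/\delta))$, except with probability $2\delta+2m/N$.

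### 3.2 Lower Bound

Could a constant number of bits be enough? Against $m$ seeds and two actions, the adversary faces only $2^m$ action profiles. He can keep a separate random sign for each profile and reuse it many times. Every seed's loss then behaves like a random walk with long steps.

**Theorem 4.** *Consider an $N$-seed agent with full information in an MDP with deterministic transitions.*

*(a) Let $R\ge\sqrt K$ and $0<\delta<1/3$. If $\Pr\{\mathrm{Reg}>R\}\le\delta$ on every loss sequence, then*
$$N\ge\frac1{3\delta}\left\lfloor\log_2\frac K{145R}\right\rfloor .$$

*(b) Some loss sequence gives $\mathbb E[\mathrm{Reg}]\ge K/(2N)$.*

Together with Theorem 3, part (a) shows that $\Theta(\log(K/R))$ seeds are necessary and sufficient for regret $R$. This holds for fixed $H,S,A,\delta$ throughout the range $C\sqrt K\le R\le K/C$, where $C$ is a large enough constant.

## 4 Randomness for Episodic AMDPs with Bandit Feedback

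### 4.1 A Fixed Perturbation

Algorithm 1 of Dai et al. (2022) draws one Laplace vector $z$ and always plays the leader for $z$ plus the estimated losses. To form an estimate, it redraws the perturbed leader until the observed state-action pair recurs, at most $L$ times. It then multiplies the observed loss by the number of draws.

Its analysis treats the law of a freshly perturbed leader as the conditional law of $\pi_k$ given the past. This is correct if $z$ is redrawn in each episode. With $z$ fixed, the past estimates depend on $z$, and the guarantee fails.

**Proposition 5.** *Let $H=S=1$ and $A=2$, with constant losses $1/2$ and $1$. For every Laplace parameter, Algorithm 1 of Dai et al. (2022) has $\mathbb E[\mathrm{Reg}]\ge(K-L)/72$. This is $\Omega(K)$ for their choice $L=\sqrt{2K}$.*

### 4.2 Lower Bound

Under bandit feedback the seeds make different observations, so they can no longer simulate one another. A seed with small regret rarely tries an action that looks bad. The adversary can make that action good at all other times, and so deceive many seeds at once.

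**Theorem 6.** *Consider an $N$-seed agent with bandit feedback in an MDP with deterministic transitions.*

*(a) Let $0<R<K/4$ and $0<\delta<1/2$. If $\Pr\{\mathrm{Reg}>R\}\le\delta$ on every loss sequence, then*
$$N\ge\frac1\delta\left\lfloor\frac{(A-1)K}{8R}\right\rfloor .$$

*(b) The supremum of $\mathbb E[\mathrm{Reg}^+]$ over loss sequences is at least $K\min\big\{\frac1{16},\sqrt{\frac{A-1}{128N}}\big\}$.*

### 4.3 Upper Bound

We start from O-REPS with implicit exploration (Neu, 2015). Fix $\gamma\in(0,1/2]$. In episode $k$, a uniform variable $U_k$ selects a deterministic policy whose mean occupancy measure is $x_k$. Observed losses are rounded down to multiples of $1/K$. O-REPS, with $\eta=\gamma$, then receives
$$\hat\ell_k=\frac{\ell_kI_k}{x_k+\gamma},$$
where $I_k$ indicates the visited coordinates.

To get an $N$-seed agent, fix a table of $N$ tapes $(U_1,\dots,U_K)$ and let the seed choose a tape. Part (a) below is Newman's argument. Part (b) refines it with exponential moments. A direct use of Hoeffding's inequality would instead need about $K^2$ seeds for $O(\sqrt K)$ expected regret.

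**Theorem 7.** *Let $M=dK\ln(K+1)+K$ and $R_\gamma=H+H\ln(SA)/\gamma+5\gamma dK$, and fix $\delta\in(0,1)$. There is a table such that, on every loss sequence,*
$$\text{(a)}\ \ \Pr\left\{\mathrm{Reg}>R_\gamma+\frac{3H}\gamma\ln\frac2\delta\right\}\le\delta+\frac MN,\qquad\text{(b)}\ \ \mathbb E[\mathrm{Reg}^+]\le R_\gamma+\frac{3H}\gamma\left(1+\frac MN\right).$$
*For a suitable $\gamma$, this gives*
$$\mathbb E[\mathrm{Reg}^+]=O\left(H\sqrt{SAK\ln(SA)}+H^{3/2}SAK\sqrt{\ln(K)/N}\right).$$

The table is not explicit. A random one works with probability at least $1-2e^{-K}$, even if it is shown to the adversary. The proofs for this section are in Appendix B.

## 5 Randomness for Infinite-Horizon AMDPs

Now the agent acts for $T\ge2$ steps without resets and has full information. Her regret compares her total loss with that of the best deterministic stationary policy, run from the initial state. As in Chandrasekaran and Tewari (2021) and Dai et al. (2022), the diameter is at most an integer $D\ge1$, and some action keeps some state $s^*$ in place. We take the transitions to be deterministic, so that the environment supplies no randomness.

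Changing policy now takes time, and Algorithm 1 may reassign every seed in every round. We therefore rank the seeds only occasionally and split them into groups of geometrically decreasing weight. Each group is reassigned twice as often as the previous one, and each leaves some capacity unused to absorb drift. The frequent switches then fall on the seeds with the smallest weights.

**Lemma 8** (Lazy Ladder Rounding). *There is a universal constant $C$ with the following property. For $E\ge2$ experts, $J\ge2$ rounds and any $N$, some $N$-seed agent with full information satisfies*
$$\Pr\left\{\text{regret}+\text{number of switches}>C\sqrt{J\ln E\ln J}\,\ln\frac e\delta\right\}\le\delta+\frac{CE\ln(EJ)}N$$
*for every sequence of losses in $[0,1]^E$ and every $\delta\in(0,1)$.*

We apply this with one expert per policy, so the resulting agent is not computationally efficient. Both proofs are in Appendix C.

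**Theorem 9.** *For every $\delta\in(0,1)$, some agent using $S\log_2A+\log_2\ln(A^ST)+\log_2(1/\delta)+O(1)$ random bits has regret $O\big(\sqrt{DST\ln A\ln T}\,\ln(e/\delta)\big)$ with probability at least $1-\delta$.*

## 6 Conclusion

At a fixed confidence, bandit feedback costs exponentially more random bits than full information. For the expected positive part of the regret, it doubles the number of bits to leading order.

Several questions remain. Under bandit feedback, the leading constant is only known to lie between $1/2$ and $1$, both at fixed confidence and for $\mathbb E[\mathrm{Reg}]$. The proof of Theorem 6(b) does not cover $\mathbb E[\mathrm{Reg}]$, since the seeds that are not deceived may have negative regret. We also lack an explicit table for Theorem 7. Finally, we do not know whether $O(\log\log K)$ bits suffice with full information and unknown transitions.

# Supplementary Materials

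## A Analysis with Full Information

### A.1 The Ladder Property (Lemma 2)

*Proof.* Fix a rank $i$. If $w_j=c_j$ for all $1\le j<i$, then
$$w_0+\dots+w_{i-1}=w_0(1+1/d)^{i-1}=dc_i\ge dw_i .$$
Otherwise, let $j<i$ be the first rank with $w_j<c_j$. Then $w_i\le e^{z_{(i)}}\le e^{z_{(j)}}=w_j$, and the first case applied to $j$ gives the claim.

When rank $i$ is assigned, the total unused capacity is $w_0+\dots+w_i\ge dw_i$. Hence one of the $d$ policies has room for it. Since no capacity is exceeded and $\ell\ge0$,
$$\sum_{i\ge1}w_i\langle\mu_{\pi^{(i)}},\ell\rangle\le W\langle x_k,\ell\rangle .$$
Subtract $(W-w_0)\langle x_k,\ell\rangle$ from both sides and use $\langle x_k,\ell\rangle\le H$. ∎

### A.2 The Potential

For $c>0$, let $f_c(z)=\int_{-\infty}^z\min\{c,e^u\}\,du$. Given caps $c_1\le\dots\le c_N$ and scores $z_1,\dots,z_N$ listed in any order, define
$$\Phi=\sum_{i=1}^Nf_{c_i}(z_i),\qquad w_i=f'_{c_i}(z_i)=\min\{c_i,e^{z_i}\}.$$

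**Lemma 10.**

*(a) We have $\sum_{i\ge1}w_i\le\Phi$. If all scores are zero, then $\Phi\le N$.*

*(b) Adding $h_i\in[-1,1]$ to each $z_i$ raises $\Phi$ by at most $\sum_iw_i(h_i+h_i^2)$.*

*(c) Sorting the scores into decreasing order does not raise $\Phi$.*

*(d) If $\Phi\le B$, then $\sum_{i:c_i>B}e^{z_i}\le B$.*

*Proof.* If $e^z\le c$, then $f_c(z)=e^z$. Otherwise $c\le f_c(z)\le e^z$. This gives (a) and (d).

For (b), note that $f_c'(z+u)\le e^uf_c'(z)$ for $u\ge0$, and that the inequality is reversed for $u\le0$. Integrating gives $f_c(z+h)-f_c(z)\le(e^h-1)f'_c(z)$ for either sign of $h$. Now use $e^h-1\le h+h^2$.

For (c), the function $f_{c'}-f_c$ is nondecreasing when $c'\ge c$. So if $i<j$ and $z_i<z_j$, exchanging these two scores does not raise $\Phi$. ∎

### A.3 Proof of Theorem 3

Let $\Phi_k$ be the potential of the sorted scores after episode $k$. Each score changes by at most $1/r$ per episode. By Lemmas 2 and 10,
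$$\Phi_k\le\Phi_{k-1}+\frac{w_0}r+\frac{\Phi_{k-1}}{r^2}\le\left(1+\frac1K\right)\Phi_{k-1}+\frac NK .$$
As $\Phi_0\le N$, we obtain $\Phi_K\le2eN$.

We have $c_i>2eN$ as soon as $(1+1/d)^{i-1}>2edK/r$. Since $\ln(1+1/d)\ge1/(d+1)$, this holds for every $i>m$. Lemma 10(d) now gives
$$\sum_{i>m}e^{z_{(i)}}\le2eN .\tag{1}$$

By Lemma 1, the iterates $x_k$ have regret at most $R_0$. Seed $n$ therefore has regret at most $R_0+Hrz_n$. By (1), all ranks above $m$ have score at most $\ln(2eN)$, and at most $\delta N$ of them have score above $\ln(2e/\delta)$. This proves the first two claims. For the last, bound the regret of the ranks up to $m$ by $HK$, and apply $\max\{z,0\}\le e^z$ and (1) to the others. ∎

### A.4 Proof of Theorem 4

Only the first action of an episode carries a loss. Label one action $+1$ and all the others $-1$. In episode $k$, label $\varepsilon$ has loss $(1+\varepsilon g_k)/2$, where $g_k\in\{-1,0,1\}$. The label $\varepsilon_k^n$ chosen by seed $n$ is a deterministic function of $g_1,\dots,g_{k-1}$. The regret of seed $n$ equals
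$$\frac12\sum_k\varepsilon^n_kg_k+\frac12\Big|\sum_kg_k\Big| .\tag{2}$$

**Part (a).** Let $m^*=\lfloor\log_2(K/(145R))\rfloor$, which we may assume is positive. Fix $m=\min\{N,m^*\}$ seeds, and call the vector of their labels in an episode its *profile*. Put
$$Q=2^m,\qquad J=36Q^2,\qquad B=\lfloor K/J\rfloor .$$
Since $Q\le\sqrt K/145$, we have $J\le K$ and $B\ge K/(2J)$.

We build the loss sequence by simulating these seeds. Episodes are grouped into *blocks*, which need not be intervals. A block has a profile and a sign, and it is open until it contains $B$ episodes. Episode $k$ is treated as follows.

- If an open block has the current profile, the episode joins it.
- Otherwise, if fewer than $J$ blocks exist, the episode starts a new block with an independent uniform sign.
- Otherwise, the episode joins no block.

Let $g_k$ be the sign of the episode's block, or $0$ if it has none. Exactly $J$ blocks are created, because $(J-1)B<K$. Each profile has at most one open block, so at most $Q$ blocks remain open at the end.

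Fix one of the $m$ seeds. Let $X_j$ be its label in block $j$ times the sign of that block. The label is determined before the sign is drawn, so $X_1,\dots,X_J$ are independent uniform signs. Moreover,
$$\sum_k\varepsilon_k^ng_k\ge B\Big(\sum_jX_j-Q\Big).$$
The sum $\sum_jX_j$ is even and takes each value with probability at most $1/\sqrt J=1/(6Q)$. It therefore lies in $(-2Q,2Q)$ with probability at most $1/3$. By symmetry, it is at least $2Q$ with probability at least $1/3$. In that case, (2) is at least $BQ/2\ge K/(144Q)>R$.

Hence some choice of signs gives a fixed loss sequence on which at least $m/3$ seeds have regret above $R$. It follows that $m/3\le\delta N$. As $\delta<1/3$, this forces $m<N$, so $m=m^*$ and the claim follows.

**Part (b).** The average label $\bar\varepsilon_k$ lies in $-1+\frac2N\mathbb Z$, so it differs from $q=-1+1/N$ by at least $1/N$. Choose $g_k=\operatorname{sign}(\bar\varepsilon_k-q)$ recursively. Since $|q|\le1$, (2) gives
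$$\mathbb E[\mathrm{Reg}]\ge\frac12\sum_k(\bar\varepsilon_k-q)g_k\ge\frac K{2N}.\qquad∎$$

## B Analysis with Bandit Feedback

### B.1 Proof of Proposition 5

Let action 2 be the one with loss $1$, and put $\zeta=z(1)-z(2)$. Let $Y_k$ be the cumulative estimated loss of action 2 minus that of action 1, before episode $k$. Almost surely, action 2 is played exactly when $Y_k<\zeta$.

A redrawn leader is action 2 with probability $q(Y_k)$, where $q(y)=\Pr\{\zeta'>y\}$ for an independent copy $\zeta'$ of $\zeta$. The event $\{\zeta\ge0,\ q(\zeta)\ge1/4\}$ has probability $1/4$. Condition on any $\zeta$ in this event.

- When action 2 is played, $q(Y_k)\ge1/4$. So $Y$ increases, by at most $4$ in expectation.
- When action 1 is played, $Y_k\ge0$, and $Y$ decreases by an amount in $[1/2,L/2]$.

In particular, $Y\ge-L/2$ throughout. If $n_2$ is the conditional expected number of plays of action 2, then
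$$-L/2\le4n_2-(K-n_2)/2,$$
so $n_2\ge(K-L)/9$. The regret is always half the number of plays of action 2. Hence $\mathbb E[\mathrm{Reg}]\ge\frac14\cdot\frac12\cdot\frac{K-L}9$. ∎

### B.2 Proof of Theorem 6

Again only the first action of an episode carries a loss. In the *baseline* sequence, action 1 always has loss $1/2$ and the other actions have loss $1$.

**Claim.** *Let $F$ be a set of at most $(A-1)K/(8\rho)$ seeds, each with baseline regret at most $\rho$. Then some loss sequence gives every seed in $F$ regret at least $K/4$.*

On the baseline, each seed in $F$ leaves action 1 at most $2\rho$ times. Hence some action $a\ne1$ is chosen by members of $F$ in at most $2\rho|F|/(A-1)\le K/4$ episodes. Change the loss of $a$ to $0$ in all other episodes. By induction on the episode, each seed in $F$ acts and observes exactly as on the baseline. Its loss is at least $K/2$, while the loss of $a$ is at most $K/4$. This proves the claim.

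**Part (a).** More than $\delta N$ seeds have baseline regret at most $R$. Let $m_0=\lfloor(A-1)K/(8R)\rfloor$, and let $F$ consist of $m_0$ of them, or of all of them if there are fewer. The claim gives $|F|\le\delta N$. So $F$ does not contain all of them, and $m_0=|F|\le\delta N$.

**Part (b).** Suppose that $\mathbb E[\mathrm{Reg}^+]\le R$ on every sequence, where $0<R\le K/16$. By Markov's inequality, at least $N/2$ seeds have baseline regret at most $2R$. Let
$$m_0=\left\lfloor\frac{(A-1)K}{16R}\right\rfloor\ge\frac{(A-1)K}{32R}.$$
The claim gives $R\ge\min\{N/2,m_0\}\cdot K/(4N)$. The minimum cannot be $N/2$, because $R<K/8$. Thus $R^2\ge(A-1)K^2/(128N)$. ∎

### B.3 Proof of Theorem 7

The agent sees only rounded losses, and her true regret exceeds her regret on them by at most $H$. It therefore suffices to treat the $(K+1)^{dK}=e^{M-K}$ rounded sequences, with $R'=R_\gamma-H$ in place of $R_\gamma$.

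**An exponential moment.** Fix a rounded sequence and an optimal occupancy measure $u$. Let the tape be uniformly random. We have
$$\langle I_k,\ell_k\rangle=\langle x_k,\hat\ell_k\rangle+\gamma\|\hat\ell_k\|_1,\qquad\langle x_k,\hat\ell_k^2\rangle\le\|\hat\ell_k\|_1 .$$
Lemma 1 then gives
$$\mathrm{Reg}\le\frac{H\ln(SA)}\gamma+\sum_k\Big(\underbrace{\langle\mu_{\pi_k}-I_k,\ell_k\rangle}_{Z_{k,1}}+\underbrace{2\gamma\|\hat\ell_k\|_1}_{Z_{k,2}}+\underbrace{\langle u,\hat\ell_k-\ell_k\rangle}_{Z_{k,3}}\Big).$$
Let $t=\gamma/H$, and let $\mathbb E_k$ denote expectation given the earlier episodes. Then $\mathbb E_kI_k=\mathbb E_k\mu_{\pi_k}=x_k$. We bound the three terms in turn.

1. The term $Z_{k,1}\in[-H,H]$ has conditional mean zero. By Hoeffding's lemma, $\mathbb E_ke^{tZ_{k,1}}\le e^{\gamma^2/2}$.

2. We have $0\le tZ_{k,2}\le2\gamma\le1$ and $\mathbb E_kZ_{k,2}\le2\gamma d$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E_ke^{tZ_{k,2}}\le e^{4\gamma^2SA}$.

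3. We have $0\le t\langle u,\hat\ell_k\rangle\le1$, and $\langle u,\hat\ell_k\rangle^2\le H\langle u,\hat\ell_k^2\rangle$ by Cauchy–Schwarz. Entrywise,
$$\mathbb E_k[\hat\ell_k+\gamma\hat\ell_k^2]\le\ell_k\frac{x_k(x_k+2\gamma)}{(x_k+\gamma)^2}\le\ell_k .$$
Since $e^y\le1+y+y^2$ on $[0,1]$, we get $\mathbb E_ke^{t\langle u,\hat\ell_k\rangle}\le1+t\langle u,\ell_k\rangle$. Hence $\mathbb E_ke^{tZ_{k,3}}\le1$.

With $\beta=t/3$, Hölder's inequality yields $\mathbb E_ke^{\beta(Z_{k,1}+Z_{k,2}+Z_{k,3})}\le e^{5\beta\gamma d}$. Iterating over $k$,
$$\mathbb E\,e^{\beta(\mathrm{Reg}-R')}\le1 .\tag{3}$$

**Fixing the table.** For a tape $\omega$, average over the transitions to define
$$p(\omega)=\Pr\{\mathrm{Reg}>R'+\beta^{-1}\ln(2/\delta)\mid\omega\},\qquad G(\omega)=\beta\,\mathbb E[(\mathrm{Reg}-R')^+\mid\omega].$$
By (3) and Markov's inequality, $\mathbb Ep\le\delta/2$. As $p\in[0,1]$, this gives $\mathbb Ee^p\le e^\delta$. By (3) and Jensen's inequality, $\mathbb Ee^G\le2$.

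For independent tapes $\omega_1,\dots,\omega_N$, Markov's inequality now shows that each of the bounds
$$\sum_np(\omega_n)\le\delta N+M,\qquad\sum_nG(\omega_n)\le N+M$$
fails with probability at most $e^{-M}$. With probability at least $1-2e^{-K}$, both hold for all rounded sequences. Dividing by $N$ gives (a) and (b).

Finally, let $\Lambda=\ln(SA)+3+3M/N$ and $\gamma=\sqrt{\Lambda/(5SAK)}$. If $\gamma\le1/2$, then (b) gives $\mathbb E[\mathrm{Reg}^+]\le H+2H\sqrt{5SAK\Lambda}$. Otherwise this bound exceeds $HK$ and holds for every agent. ∎

## C Analysis for Infinite-Horizon AMDPs

### C.1 Proof of Lemma 8

Let $\lambda=\sqrt{\ln E/(J\ln J)}$. If $\lambda>1/96$, the claim holds for large $C$, since the regret plus the number of switches is at most $2J$. Otherwise, choose the integer $L\ge1$ with $1/96<\lambda2^L\le1/48$. Note that $L=O(\ln J)$.

Let $y_t$ be the loss vector in round $t$, and let $p_t$ be the exponential weights distribution with rate $\lambda$. Then $p_{t+1}\ge e^{-\lambda}p_t$ entrywise, and the sequence $p_t$ has regret at most $\ln(E)/\lambda+\lambda J$.

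**Scores and weights.** If seed $n$ plays expert $a_t^n$ in round $t$, its score, initially zero, increases by
$$\frac\lambda2\Big(y_t(a_t^n)-\langle p_t,y_t\rangle+\mathbf 1[t>1,\ a_t^n\ne a_{t-1}^n]\Big)\in[-\lambda,\lambda].$$
Set $w_0=\lambda N$ and $c_i=\frac{w_0}{2E}(1+\frac1{2E})^{i-1}$. Split time into phases of $2^L$ rounds, and sort the seeds only at the start of each phase.

In every round, define $w_i$ and $W$ as in Algorithm 1, from the current scores and the ranks of the phase. Each weight changes by a factor of at most $e^\lambda$ per round. It therefore stays within a factor $\kappa=e^{1/48}$ of its value $v_i$ at the start of the phase.

Write $V_i=v_0+\dots+v_i$ and $V=V_N$. The proof of Lemma 2, with $2E$ in place of $d$, gives
$$2Ev_i\le V_{i-1}.\tag{4}$$

**Groups.** For $l\in[L]$, let
$$G_l=\{i\in[N]:2^{-l}V\le V_{i-1}<2^{1-l}V\},$$
and let $G_\infty$ contain the remaining ranks. By (4), $V_i\le\frac54V_{i-1}$. So throughout the phase, $G_l$ has weight at most $3\cdot2^{-l}V$, and $G_\infty$ has weight at most $2^{1-L}V$.

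**Assignment.** Number the rounds of a phase from $0$. The seeds in $G_\infty$ play expert 1. The group $G_l$ is reassigned in the rounds divisible by $2^{L-l}$, and groups due in the same round are handled in increasing order of $l$.

To reassign $G_l$, remove its seeds and give expert $j$ the capacity $\exp(-2^{-l}/8)\,Wp_t(j)$. Only seeds of $G_1,\dots,G_l$ count against this capacity. Then place the seeds of $G_l$ from the last rank to the first, each on the expert with the most room.

**Invariant.** We claim that, in every round and for all $l$ and $j$,
$$\text{weight of }G_1\cup\dots\cup G_l\text{ on expert }j\ \le\ \exp(-2^{-l}/16)\,Wp_t(j).\tag{5}$$
We use induction on $l$. When $G_l$ is reassigned, (5) for $l-1$ shows that the earlier groups fit within its capacities. For $l=1$ there are no earlier groups.

When rank $i\in G_l$ is placed, exactly the ranks larger than $i$ count as load. The total room is thus at least
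$$\sum_{i'=0}^iw_{i'}-\frac{2^{-l}W}8\ \ge\ \Big(\frac1\kappa-\frac\kappa8\Big)V_{i-1}\ \ge\ \frac\kappa2V_{i-1}\ \ge\ Ew_i ,$$
where the last step uses (4). So the seed fits.

None of $G_1,\dots,G_l$ moves until the next reassignment of $G_l$. In the meantime, the ratio of their load to $Wp_t(j)$ grows by a factor of at most $e^{3\lambda}$ per round. The total growth is at most $\exp(3\lambda2^{L-l})\le\exp(2^{-l}/16)$. This proves (5).

**Potential.** By (5) with $l=L$, every round satisfies
$$\sum_{i\ge1}w_i\big(y_t(a_t^{(i)})-\langle p_t,y_t\rangle\big)\le w_0+2^{1-L}V,$$
where $a_t^{(i)}$ is the expert of rank $i$. During a phase, $G_l$ moves at most $2^l$ times and $G_\infty$ moves at most once. The total weight of all switches in the phase is therefore at most $(3L+1)V$.

By Lemma 10(b) and (c), a phase raises $\Phi$ by at most
$$\frac\lambda2\Big(2^Lw_0+(3L+3)V\Big)+2^L\lambda^2\kappa V\ \le\ \lambda N+4\lambda LV .$$
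At the start of the phase, $V\le\Phi+N$. Hence $\Phi+N$ grows by a factor of at most $1+5\lambda L$ per phase. There are at most $96\lambda J+1$ phases, and $5\lambda L(96\lambda J+1)=O(\ln E)$. The final potential is thus at most $NE^{C'}$ for a universal constant $C'$.

Only $O(E\ln(EJ))$ caps are at most $NE^{C'}$. By Lemma 10(d), all but $\delta N$ of the seeds at the other ranks have score at most $C'\ln E+\ln(1/\delta)$. For a seed with score $z$, the regret plus the number of switches is at most $\ln(E)/\lambda+\lambda J+2z/\lambda$. Substituting the value of $\lambda$ proves the lemma. ∎

### C.2 Proof of Theorem 9

If $T\le2D$, the regret is at most $T\le\sqrt{2DT}$. Otherwise, cut time into $J=\lceil T/(2D)\rceil$ blocks of $2D$ steps, padding the last block with zero losses. Each of the $E=A^S$ stationary policies has a known trajectory from the initial state. Treat each policy as an expert, whose loss in a block is its loss along that trajectory divided by $2D$. Run the agent of Lemma 8 on these experts.

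In the first block, and in every block without a switch, the agent follows her current policy. In a block with a switch, she walks to $s^*$, waits, and then walks to the state that the new policy occupies at the start of the next block. Each walk takes at most $D$ steps, so she can time her arrival exactly. Such a block costs at most $2D$.

Her regret is therefore at most $2D$ times the sum of the expert regret and the number of switches. Apply Lemma 8 with $\delta/2$ in place of $\delta$, taking $N$ to be the least power of two that is at least $2CE\ln(EJ)/\delta$. ∎
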